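\documentclass[10pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\n}{\noindent}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\step}[1]{\smallskip\noindent{\bf Step~#1.}}
\newcommand{\fine}{~~$\diamond$\medskip}

\begin{document}

\title{Linear-Quadratic $N$-person Games with Ergodic Cost and Common Noise:
a Sharp Threshold for Affine Equilibria in Own-State Feedbacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bardi and Priuli constructed affine Nash equilibria for linear-quadratic games with
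long-time-average cost and independent noises. We determine how far independence can be
relaxed. The players' Brownian motions have correlation $\rho\in(0,1)$, and each player
chooses an ergodic, possibly nonlinear, feedback of his own state. We consider games that
satisfy the algebraic conditions of Bardi and Priuli and have a common diffusion matrix and
diagonally dominant costs. All such games in state dimension $d$ have an affine Nash
equilibrium if and only if $d=1$ and $\rho\le 1/4$. For $d=1$ and each $\rho>1/4$ we give an
open set of three-player games with no $\ve$-Nash equilibrium in these feedbacks, affine or
not, for some $\ve>0$. We also give a game with a non-Gaussian equilibrium. For $d\ge2$ and
each $\rho$ we give games with arbitrarily weak coupling, and anisotropic noise, that have no
affine equilibrium.
\end{abstract}

\section{Introduction}\label{sec:int}

Let $N$ players steer the equations
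\begin{equation}\label{eq:sde}
dX^i_t=\big(A^iX^i_t-\alpha^i(X^i_t)\big)dt+\sigma\,dW^i_t ,\qquad
W^i=\sqrt\rho\,B^0+\sqrt{1-\rho}\,B^i ,\qquad i=1,\dots,N ,
\end{equation}
in $\R^d$, where $B^0,\dots,B^N$ are independent standard Brownian motions and $0<\rho<1$.
Player $i$ chooses the map $\alpha^i$ in order to minimize
\begin{equation}\label{eq:cost}
J^i:=\liminf_{T\to\infty}\frac1T\,\E\int_0^T
\Big(\tfrac12\,\alpha^i(X^i_t)^TR^i\alpha^i(X^i_t)+F^i(X_t)\Big)dt ,\qquad
F^i(X):=(X-\overline{X_i})^TQ^i(X-\overline{X_i}) .
\end{equation}
Here $X=(X^1,\dots,X^N)$, and $Q^i$ has $d\times d$ blocks $Q^i_{jk}$. For $\rho=0$, Bardi and
Priuli~\cite{BP} found algebraic conditions under which the game has a Nash equilibrium in
affine feedbacks, with Gaussian invariant measures. Their synthesis relies on independence,
which lets each player replace his opponents by their invariant measures. We address two
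problems:

\n 1. to find the correlations $\rho$ for which affine equilibria are still guaranteed to exist;

\n 2. to describe what can happen for the other values of $\rho$.

We call a game \emph{regular} if it satisfies the conditions of~\cite{BP} and its costs are
diagonally dominant (Section~\ref{sec:adm}). Theorems~\ref{thm:small}--\ref{thm:high}
solve the first problem.
\begin{quote}\it
Let $0<\rho<1$. Every regular game in dimension $d$ has an affine Nash equilibrium, among the
ergodic own-state feedbacks, if and only if $d=1$ and $\rho\le1/4$.
\end{quote}
For $d=1$ and $\rho\le\sqrt6/2-1\approx0.2247$ we prove that there is no other equilibrium in
this class. As for the second problem, for each $\rho>1/4$ we construct an open set of regular
scalar games with three players that have no $\ve$-Nash equilibrium in the class, for some
$\ve>0$. Three is the least possible number of players. Another such game has an equilibrium
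with a nonlinear feedback and a non-Gaussian invariant measure.

The class of strategies matters. It is the class of stationary own-state feedbacks used by Lasry
and Lions~\cite{LL}. Definition~2.1 of~\cite{BP} also lets a player use the past of his own noise.
For $\rho>0$ that past carries information about the opponents, so it leads to a different game.
The deviations used in our non-existence proofs are admissible in that game too, and so they rule
out equilibria in affine own-state feedbacks there as well. We make no other claim about
strategies with memory.

The scalar results come from one observation. Against affine opponents, a nonlinear feedback costs
exactly as much as a \emph{mixed} affine strategy, and the mixing law is a spectral measure of the
generator. For $\rho\le1/4$ the cost is convex in the gain, so mixing is useless. For $\rho>1/4$ a
player can have two optimal gains. One must then decide whether a single feedback can realize a
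nontrivial mixture of the two. This is possible only when their ratio exceeds $3$, and then some
mixture is realized. The differential equation behind this fact is the fixed point equation of the
renormalization group in the local potential approximation, studied by Felder~\cite{Felder}. The
ratio $3$ corresponds to the critical dimension $4$. For $d\ge2$ there is a different mechanism: a
player can use an inexpensive coordinate as a nonlinear filter.

Ergodic games with own-state strategies and independent noises are treated
in~\cite{LL,Feleqi,ABC}, and in the linear-quadratic case in~\cite{Bardi,BP,Priuli,CJ}. Tangpi and
Zhang~\cite{TZ} allow common noise in ergodic games, and prove existence for large $N$ and
convergence under displacement monotonicity. Their players observe all the noises.
In~\cite{CR,Red} the players observe all the states. These works do not cover correlated noises
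with own-state feedbacks. It is classical that linear feedback equilibria may fail to exist when
the players act on a shared state~\cite{Engw}. Here the dynamics are decoupled, and
Theorem~\ref{thm:beyond} also excludes nonlinear and approximate equilibria. That nonlinear laws
can beat affine ones under restricted information goes back to Witsenhausen~\cite{Wit}; see
\cite{LM,PS} for memoryless and infinite-horizon problems in discrete time.
Theorem~\ref{thm:high} is an example of this kind.

Section~\ref{sec:prelim} contains the definitions and the spectral formula for the costs.
Section~\ref{sec:small} treats $\rho\le1/4$. Section~\ref{sec:two} studies mixtures of two gains.
The counterexamples are in Section~\ref{sec:beyond} for $d=1$ and in Section~\ref{sec:high} for
$d\ge2$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Admissible feedbacks and standing assumptions}\label{sec:adm}

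\begin{defn}
A locally Lipschitz map $\alpha^i:\R^d\to\R^d$ is \emph{admissible} if the $i$-th equation
in~\eqref{eq:sde} does not explode and has an invariant probability measure $m_i$ with
$\int(|x|^2+|\alpha^i|^2)\,dm_i<\infty$. A profile of admissible feedbacks is an \emph{$\ve$-Nash
equilibrium} if no player can lower his cost by more than $\ve$ by switching to another admissible
feedback. For $\ve=0$ it is a \emph{Nash equilibrium}.
\end{defn}

We use some standard facts on non-exploding diffusions with locally Lipschitz drift and constant
nondegenerate noise~\cite{Khas}. There is at most one invariant probability measure. Every weak
limit of the time-averaged laws is invariant. An affine drift has an invariant probability measure
exactly when its matrix is stable. These facts apply to the joint process $X_t$, because $\rho<1$.

\begin{description}
\item{\bf (H)} $\sigma$ is invertible, $R^i$ and $Q^i$ are symmetric, $R^i>0$, and $Q^i_{ii}>0$.
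\item{\bf (D)} $\sum_{j\ne i}\|Q^i_{ij}\|<\min\mathrm{spec}\big(Q^i_{ii}+\frac12(A^i)^TR^iA^i\big)$
for all $i$.
\item{\bf (E)} With $\nu=\sigma\sigma^T/2$, the positive definite solution of
$Y\nu R^i\nu Y=(A^i)^TR^iA^i+2Q^i_{ii}$ satisfies $Y\nu R^i-R^i\nu Y=R^iA^i-(A^i)^TR^i$, for all $i$.
\end{description}
A game is \emph{regular} if all three conditions hold. Condition {\bf (D)} says that the matrix
$\mathcal B$ of~\cite{BP} is strictly block diagonally dominant, hence invertible. So the
coefficients of a regular game satisfy all the hypotheses of~\cite[Theorem~1]{BP}. Condition
{\bf (E)} is automatic when $\sigma,A^i,R^i,Q^i_{ii}$ are diagonal. This is the case for $d=1$ and
in all our examples.

\subsection{Reduction of scalar games}

Until the end of Section~\ref{sec:beyond} we take $d=1$. After a common rescaling of the states,
$\sigma=\sqrt2$. Put
\[
b_i(x):=A^ix-\alpha^i(x),\qquad q_i:=(A^i)^2+2Q^i_{ii}/R^i,\qquad c_{ij}:=2Q^i_{ij}/R^i .
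\]
Then {\bf (D)} reads $\sum_{j\ne i}|c_{ij}|<q_i$. The measure $m_i$ has a density, also written
$m_i$, with $m_i'=b_im_i$. Its mean and variance are denoted by $\mu^i$ and $V_i$. We call $b_i$
admissible when $\alpha^i$ is.

\begin{lem}\label{lem:erg}
For an admissible profile, $X_t$ has a unique invariant law $\mathfrak m$. For every initial state,
$J^i$ is the integral of the running cost with respect to $\mathfrak m$.
\end{lem}

\n{\it Proof.} Let $\phi_i=x^2+(\alpha^i)^2$ and $\bar\phi_i=\int\phi_i\,dm_i$. Define $w$ by
$m_iw'=\int_x^\infty(\phi_i-\bar\phi_i)\,dm_i$. Then $w''+b_iw'=\bar\phi_i-\phi_i$. Moreover
$xw'(x)>0$ for large $|x|$, so $w$ is bounded below. It\^o's formula and localization give
\[
\E\int_0^T\phi_i(X^i_t)\,dt\le T\bar\phi_i+w(X^i_0)-\min w .
\]
Hence the time-averaged laws $\mathfrak m_T$ are tight. They converge to the unique invariant law
$\mathfrak m$, whose marginals are the $m_i$. The function $\Phi=\sum_i\phi_i(x^i)$ satisfies
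$\limsup\int\Phi\,d\mathfrak m_T\le\int\Phi\,d\mathfrak m$, so it is uniformly integrable. The
running costs are continuous and bounded in modulus by $C(1+\Phi)$.\fine

Let $C_{ij}$ be the covariance of $X^i$ and $X^j$ under $\mathfrak m$. Since $\int xb_i\,dm_i=-1$,
\begin{equation}\label{eq:split}
\frac{2J^i}{R^i}=(A^i\mu^i)^2+\frac{2F^i(\mu)}{R^i}+I_i+K_i ,\qquad
I_i:=\int b_i^2\,dm_i+q_iV_i+2\sum_{j\ne i}c_{ij}C_{ij} ,
\end{equation}
where $K_i$ does not depend on $\alpha^i$. A translation of $b_i$ moves $\mu^i$ and leaves $I_i$
unchanged. Therefore a profile is a Nash equilibrium if and only if each $b_i$ minimizes $I_i$ and
\begin{equation}\label{eq:means}
q_i\mu^i+\sum_{j\ne i}c_{ij}\mu^j=\frac2{R^i}\sum_{j}Q^i_{ij}\overline{X_i}^j ,\qquad i=1,\dots,N .
\end{equation}
By {\bf (D)} this system has exactly one solution. Likewise, in an $\ve$-Nash equilibrium each
$b_i$ minimizes $I_i$ up to $2\ve/R^i$.

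\subsection{The rate distribution of a feedback}

Let $b$ be an admissible drift, with invariant density $m$, mean $\mu$ and variance $V$. The
transition semigroup on $L^2(m)$ is $e^{tL}$, where $L=\partial^2+b\,\partial$ is the self-adjoint
operator of the form $\int(f')^2dm$ on $H^1(m)$; see~\cite{BGL}. Test functions are dense in
$H^1(m)$, and $\ker L$ consists of the constants. Integration by parts shows that $x-\mu$ lies in
the domain of $L$, with $L(x-\mu)=b$.

Let $\varsigma$ be the spectral measure of $x-\mu$ for $-L$. We call $\pi(dk):=k\,\varsigma(dk)$
the \emph{rate distribution} of $b$. It is a probability measure on $(0,\infty)$, because
$(x-\mu)'=1$, and
\begin{equation}\label{eq:mom}
V=\int\frac{\pi(dk)}k ,\qquad \int b^2\,dm=\int k\,\pi(dk) .
\end{equation}
We have $\pi=\delta_k$ exactly when $b=-k(x-\mu)$. We call this the affine drift with rate $k$. Set
\[
h(t):=\int e^{-kt}\pi(dk),\qquad \Delta:=V-2\int_0^\infty h^2dt ,\qquad
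\mathcal E_\kappa(\pi):=\int\frac{(k-\kappa)^2}k\,\pi(dk) .
\]
Then $\Delta=2\int_0^\infty\mathrm{Var}_\pi(e^{-kt})\,dt$. So $0\le\Delta\le V$, and $\Delta=0$
exactly for affine drifts. Bounding the variance by the mean square distance from $e^{-\kappa t}$,
we get for every $\kappa>0$
\begin{equation}\label{eq:Delta}
\Delta\le\int\frac{(k-\kappa)^2}{k\kappa(k+\kappa)}\,\pi(dk)\le\kappa^{-2}\mathcal E_\kappa(\pi) .
\end{equation}

\begin{prop}\label{prop:mix}
For an admissible profile with rate distributions $\pi_1,\dots,\pi_N$, define
\begin{equation}\label{eq:Gamma}
\Gamma_i(k):=k+\frac{q_i}k+4\rho\sum_{j\ne i}c_{ij}\int\frac{\pi_j(dy)}{k+y} .
\end{equation}
Then
\begin{equation}\label{eq:mix}
\Big|I_i-\int\Gamma_i\,d\pi_i\Big|\le2\rho^2\sum_{j\ne i}|c_{ij}|\sqrt{\Delta_i\Delta_j} .
\end{equation}
In particular, the affine drift with rate $k$ gives $I_i=\Gamma_i(k)$ against arbitrary opponents.
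Against affine opponents, every admissible drift gives $I_i=\int\Gamma_i\,d\pi_i$.
\end{prop}

\n{\it Proof.} We may assume that all means vanish. Start from independent states $X^i_0\sim m_i$,
independent of the noises. Dropping the index, for $s\le t$ we have
\[
\E[X_tX_s]=\int k^{-1}e^{-k(t-s)}\pi(dk),\qquad \E[X_t\,b(X_s)]=-h(t-s) .
\]
Since $\sqrt2\,W_s=X_s-X_0-\int_0^sb(X_u)\,du$, it follows that
$\E[X_tW_s]=\sqrt2\int_0^sh(t-u)\,du$. This is a form of the fluctuation-dissipation
relation~\cite{Kubo}.

Thus the centered variable $\xi^i_t:=\E[X^i_t\,|\,W^i]$ has first Wiener chaos
$\sqrt2\int_0^th_i(t-u)\,dW^i_u$. Its higher components have total squared norm at most
$V_i-2\int_0^th_i^2$. For $i\ne j$, the independence of the initial states gives
$\E[X^i_tX^j_t]=\E[\xi^i_t\xi^j_t]$. By Mehler's formula~\cite[Section~1.4]{Nua}, components of
different orders are orthogonal, and the scalar product of those of order $n$ is multiplied by
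$\rho^n$. Hence
\[
\Big|\E[X^i_tX^j_t]-2\rho\int_0^th_ih_j\Big|\le
\rho^2\Big(V_i-2\int_0^th_i^2\Big)^{1/2}\Big(V_j-2\int_0^th_j^2\Big)^{1/2} .
\]
The marginals are stationary, so the time averages of $\E[X^i_tX^j_t]$ tend to $C_{ij}$, as in
Lemma~\ref{lem:erg}. We obtain
\[
\Big|C_{ij}-2\rho\iint\frac{\pi_i(dk)\,\pi_j(dy)}{k+y}\Big|\le\rho^2\sqrt{\Delta_i\Delta_j} .
\]
Together with~\eqref{eq:mom}, this is~\eqref{eq:mix}.\fine

\section{Scalar games with small correlation}\label{sec:small}

\begin{thm}\label{thm:small}
Let $d=1$, and assume {\bf (H)} and {\bf (D)}.
\begin{description}
\item{\it (i)} {\bf [Existence]} Suppose that $\rho\le1/4$, or that for each $i$ the numbers
$c_{ij}$, $j\ne i$, are all $\ge0$ or all $\le0$. Then there is a Nash equilibrium
$\alpha^i(x)=A^ix+k_i(x-\mu^i)$, where $\mu$ solves~\eqref{eq:means} and the $k_i>0$ solve
\begin{equation}\label{eq:foc}
k_i^2=q_i+4\rho\sum_{j\ne i}c_{ij}\Big(\frac{k_i}{k_i+k_j}\Big)^2 .
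\end{equation}
\item{\it (ii)} {\bf [Uniqueness]} If $\rho\le1/4$, it is the only affine equilibrium. If
$4\rho+2\rho^2\le1$, it is the only equilibrium in admissible feedbacks.
\end{description}
\end{thm}

\n{\it Proof.} Step~1 proves {\it (i)}. Steps~2 and~3 prove {\it (ii)}.

\step1 Let the opponents of player $i$ be affine, with rates $k_j$. The function $\Gamma_i$ tends
to $+\infty$ at $0$ and at $\infty$, and
\[
\tfrac12\Gamma_i''(k)=q_ik^{-3}+4\rho\sum_{j\ne i}c_{ij}(k+k_j)^{-3} .
\]
This is positive if $\rho\le1/4$, or if all $c_{ij}\ge0$. If all $c_{ij}\le0$, then
$k^2\Gamma_i'(k)$ is strictly increasing. In each case $\Gamma_i$ has a unique minimizer $k_i$. It
depends continuously on the other rates and solves~\eqref{eq:foc}, so $k_i^2\le5q_i$.

Define $a>0$ by $a^2=\min_i(q_i-\sum_{j\ne i}|c_{ij}|)$. If $k_j\ge a$ for all $j\ne i$, then
$k_i\ge a$. Otherwise the squared ratios in~\eqref{eq:foc} would be at most $1/4$, which gives
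$k_i^2\ge a^2$. Brouwer's theorem yields a fixed point in $[a,\max_i\sqrt{5q_i}]^N$. At this point,
by Proposition~\ref{prop:mix}, any admissible deviation gives
$I_i=\int\Gamma_i\,d\pi\ge\Gamma_i(k_i)$.

\step2 Write~\eqref{eq:foc} as $\Phi_i(k)=1$, with
$\Phi_i(k)=q_ik_i^{-2}+4\rho\sum_{j\ne i}c_{ij}(k_i+k_j)^{-2}$. For $\rho\le1/4$,
\[
-k_i\partial_i\Phi_i-\sum_{j\ne i}k_j|\partial_j\Phi_i|
\ge\frac{2q_i}{k_i^2}-8\rho\sum_{j\ne i}\frac{|c_{ij}|}{(k_i+k_j)^2}>0 .
\]
So the Jacobian of $\Phi$ in the variables $\log k_j$ is strictly diagonally dominant, with
negative diagonal. The same holds for its average over any segment. Hence $\Phi$ is injective.

\step3 Let $4\rho+2\rho^2\le1$, and consider any equilibrium. Let $\kappa$ minimize $\Gamma_i$.
The function $\Gamma_i(k)-(1-4\rho)q_i/k$ is convex, so
\[
\Gamma_i(k)-\Gamma_i(\kappa)\ge(1-4\rho)\,q_i\,\frac{(k-\kappa)^2}{k\kappa^2} .
\]
Since $I_i\le\Gamma_i(\kappa)$, the bounds~\eqref{eq:Delta} and~\eqref{eq:mix} give
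\[
(1-4\rho)\,q_i\Delta_i\le2\rho^2\sum_{j\ne i}|c_{ij}|\sqrt{\Delta_i\Delta_j} .
\]
Choose $i$ with $\Delta_i$ largest. If $\Delta_i>0$, then {\bf (D)} gives $1-4\rho<2\rho^2$, a
contradiction. Thus all the feedbacks are affine, and Step~2 applies.\fine

\begin{rem}\rm
The sign condition in {\it (i)} holds for $N=2$ and for the nearly identical players of~\cite{BP}.
For their consensus cost $\frac P{N-1}\sum_{j\ne i}(X^i-X^j)^2$, with $P>0$ and $A\ne0$, one
equilibrium has $k_i^2=A^2+2(1-\rho)P/R$ for every $N$. We do not know whether regular scalar games
can have nonlinear equilibria when $\sqrt6/2-1<\rho\le1/4$.
\end{rem}

\section{Drifts with two rates}\label{sec:two}

Let $r>1$. A drift with mean zero has its rate distribution supported in $\{1,r\}$ exactly when
$x=f+g$, with $Lf=-f$ and $Lg=-rg$. Since $b=Lx$, this leads to
\begin{equation}\label{eq:f}
f''+bf'+f=0,\qquad b=(r-1)f-rx .
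\end{equation}
The solutions $f=x$ and $f=0$ give the affine drifts with rates $1$ and $r$. The derivative $u=f'$
satisfies
\begin{equation}\label{eq:u}
u''+bu'=(r-1)\,u(1-u) .
\end{equation}
Both $u$ and $u-1$ solve linear homogeneous equations. So neither has a double zero unless it
vanishes identically.

With $v'=(r-1)g$, equation~\eqref{eq:f} becomes $v''-\frac12(v')^2-xv'+(r+1)v=\mathrm{const}$. This
is the fixed point equation of the local potential approximation in dimension $2(r+1)/(r-1)$. Its
nontrivial solutions below dimension $4$ were constructed by Felder~\cite{Felder}. We claim no
novelty for the next lemma, but we prove it in the form that we need.

\begin{lem}\label{lem:ode}
{\it (i)} If $r>3$, then~\eqref{eq:f} has an odd solution on $\R$ for which $b$ is smooth,
Lipschitz and not affine, and $\lim_{|x|\to\infty}b(x)/x\le-1$.

\n{\it (ii)} Let $1<r\le3$, and let $f$ solve~\eqref{eq:f} on $\R$. If $m=\exp\int b$ is integrable
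and $f'\in L^2(m)$, then $f=0$ or $f=x$.
\end{lem}

\n{\it Proof of (i).} For $a>1$ solve~\eqref{eq:f} with $f(0)=0$ and $u(0)=a$. The solution is odd,
$u'(0)=0$, and $u''(0)<0$. Let $(0,x_a)$ be the largest interval on which $u>0>u'$. The solution
cannot blow up there. If $x_a<\infty$, then exactly one of $u,u'$ vanishes at $x_a$, and the zero is
simple by~\eqref{eq:u}. Hence
\[
S_0=\{a:\ x_a<\infty,\ u(x_a)=0\},\qquad S_1=\{a:\ x_a<\infty,\ u'(x_a)=0\}
\]
are disjoint open subsets of $(1,\infty)$. We show that both are nonempty.

As $a\downarrow1$, we have $u\to1$ and $u'/(a-1)\to z$ locally uniformly, where
\[
z''-xz'+(r-2)z=0,\qquad z(0)=0,\qquad z'(0)=1-r .
\]
The function $e^{-x^2/2}x^2(z/x)'$ vanishes at $0$ and has derivative $(3-r)e^{-x^2/2}xz$. If $z$
were negative on $(0,\infty)$, this would give $(z/x)'\ge c\,e^{x^2/2}/x^2$ for $x\ge1$, with
$c>0$, which is absurd. So $z$ changes sign, and $a\in S_1$ for $a$ close to $1$.

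Now let $a$ be large, so that $b'(0)>0$, and put $x^*=\min(x_a,\pi/2)$. Suppose that $b$ has a first
zero $x_1$ in $(0,x^*]$. On $[0,x_1]$ we have $f\le f(x_1)=rx_1/(r-1)$ and $b\le rx_1$. Thus
$u'\ge-C(u+1)$ there, with $C$ independent of $a$. For large $a$ this forces $b'=(r-1)u-r>0$ on
$[0,x_1]$, a contradiction. Therefore $b>0$ on $(0,x^*]$. It follows that $u'\le-f<0$ there, and
that $u\sin x-f\cos x$ decreases strictly from $0$. This excludes $x^*=\pi/2$, and so $a\in S_0$.

By connectedness, $x_a=\infty$ for some $a$. Then $u$ decreases strictly to a limit $u_\infty\ge0$.
By~\eqref{eq:f}, $u'/x\to(r-1)u_\infty(1-u_\infty)$. Hence $u_\infty\in\{0,1\}$, and
$b/x\to(r-1)u_\infty-r\le-1$.

\smallskip
\n{\it Proof of (ii).} Let $u_-=\min(u,0)$, and let $\zeta$ be a cutoff function. Testing
$(mu')'=(r-1)mu(1-u)$ with $\zeta^2u_-$ gives
\[
(r-1)\int\zeta^2u_-^2\,m\le\int(\zeta')^2u_-^2\,m .
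\]
Letting $\zeta\to1$ with $\zeta'\to0$ uniformly, we find $u\ge0$. If $u$ has a zero, then
$u\equiv0$ and $f=0$. So assume $u>0$.

The function $mu$ is positive and integrable, hence not monotone. Since $(mu)'=-mf$, the
increasing function $f$ has a zero $x_0$. Replacing $f(x)$ by $-f(-x)$ if necessary, we may assume
$x_0\ge0$. On $(x_0,\infty)$ put
\[
y:=\frac fu ,\qquad w:=-\frac{u'}{uf}=\frac bf+\frac1u .
\]
Then $(1/u)'=wy$ and $y'=1+fwy$. Differentiating $wf=b+y$ gives $yw'+w=(r-1)(1-1/u)+wy^2$. We
differentiate again and multiply by $mfu$, whose logarithmic derivative is $1/y-y$. The result is
\begin{equation}\label{eq:w}
(mf^2w')'=mf^2w\,(3-r+2fyw) .
\end{equation}
Note that $u'(x_0)=rx_0u(x_0)$. So $w(x_0+)=-\infty$ if $x_0>0$, while $w$ is smooth up to $x_0$ if
$x_0=0$.

Suppose that $w>0$ somewhere. Then there is a point where $w>0$ and $w'>0$. This is clear if
$w\le0$ at an earlier point. Otherwise $x_0=0$, and it follows by integrating~\eqref{eq:w} from
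$0$. By~\eqref{eq:w}, $w$ keeps increasing after that point. Then $u'/u=-wf\le-c<0$, so $u$ decays
exponentially and $f$ has a finite limit $f_\infty>0$. But then $u'=-bu-f\to-f_\infty$, which
contradicts $u>0$.

Thus $w\le0$, and $u$ is nondecreasing on $(x_0,\infty)$, with limit $u_\infty\in(0,\infty]$. Since
$x/f\to1/u_\infty$, we have $w\to(r-1)(1-1/u_\infty)$. Hence $u_\infty\le1$. For large $x$ we then
have $b<0$, and~\eqref{eq:u} gives $u''\ge0$. A bounded, convex, nondecreasing function on a right
half-line is constant. By~\eqref{eq:u} the constant is $1$. So $u\equiv1$, and~\eqref{eq:f} gives
$f=x$.\fine

To exclude approximate equilibria we need a stable version of part {\it (ii)}.

\begin{prop}\label{prop:rigid}
Let $1<r\le3$. Suppose that the rate distributions $\pi_n$ of admissible drifts $b_n$ satisfy
\begin{equation}\label{eq:near}
\int\frac{\min\{(k-1)^2,(k-r)^2\}}k\,\pi_n(dk)\to0 .
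\end{equation}
Then along a subsequence $\mathcal E_\kappa(\pi_n)\to0$, with $\kappa=1$ or $\kappa=r$.
\end{prop}

\n{\it Proof.} We may assume that the means vanish.

\step1 Let $f_n$ be the spectral projection of $x$ for $-L_n$ on $(0,\frac{1+r}2]$, and let
$g_n=x-f_n$. By~\eqref{eq:near}, the norms of $L_nf_n+f_n$ and $L_ng_n+rg_n$ in $L^2(m_n)$ tend
to $0$. Moreover
\begin{equation}\label{eq:pn}
p_n:=\pi_n\big((0,\tfrac{1+r}2]\big)=\int(f_n')^2\,dm_n=\int f_n'\,dm_n .
\end{equation}
In view of~\eqref{eq:near}, it suffices to show that a subsequence of $p_n$ tends to $0$ or $1$.

The two quantities in~\eqref{eq:mom} are bounded. So $\psi_n=\sqrt{m_n}$ is bounded in $H^1(\R)$,
and the $m_n$ are tight. Along a subsequence $\psi_n\to\psi$ locally uniformly, and $m=\psi^2$ is
a probability density. Let $U$ be a connected component of $\{\psi>0\}$. Along a further
subsequence $f_n\to f$ weakly in $H^1_{loc}(U)$, with $\int_U(f')^2m\le1$. Put $g=x-f$. In the
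limit,
\[
(mf')'=-mf,\qquad (mg')'=-rmg\qquad\text{in }U .
\]
Adding these equations gives $m'=bm$, with $b=(r-1)f-rx$. Hence $f$ is smooth and
solves~\eqref{eq:f} in $U$.

\step2 We claim that $U=\R$. Equation~\eqref{eq:f} gives $b''+bb'+(1+r)b+rx=0$. Since
$b=2\psi'/\psi$, one integration yields
\[
\psi''=\big(C-rx^2/4-(1+r)\log\psi\big)\psi .
\]
Suppose that $U$ has a finite endpoint $e$. Then $\psi(e)=0$. The right-hand side is bounded near
$e$, so $\psi'$ has a limit there. This limit is nonzero by Osgood's uniqueness theorem, because
$s\log|s|$ is log-Lipschitz. Therefore $|b'|\sim2(x-e)^{-2}$ and $m\sim c\,(x-e)^2$ with $c>0$.
This gives $\int_U(b')^2m=\infty$, which is impossible since $b'=(r-1)f'-r$.

By Lemma~\ref{lem:ode}{\it (ii)}, $f'\equiv0$ or $f'\equiv1$. By~\eqref{eq:pn},
$\int_{|x|>M}|f_n'|\,dm_n\le m_n(|x|>M)^{1/2}$, which is uniformly small for large $M$. Hence
$p_n\to\int f'\,dm\in\{0,1\}$.\fine

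\section{Scalar games beyond the threshold}\label{sec:beyond}

\begin{thm}\label{thm:beyond}
Let $d=1$, $N=3$ and $1/4<\rho<1$.
\begin{description}
\item{\it (i)} {\bf [No equilibrium]} There are $\ve>0$ and a nonempty open set of regular games,
with all $Q^i$ positive definite, that have no $\ve$-Nash equilibrium in admissible feedbacks.
\item{\it (ii)} {\bf [A non-Gaussian equilibrium]} There is a regular game, with all $Q^i$ positive
definite, that has a Nash equilibrium in which $\alpha^1$ is smooth, Lipschitz and not affine, and
$m_1$ is not Gaussian.
\end{description}
\end{thm}

\n{\it Proof.} Step~1 defines the games and proves {\it (ii)}. Steps~2 to~4 prove {\it (i)}.

\step1 For $r>1$ and $0<l<1$ consider the partial fraction expansion
\[
\Psi(k):=\frac{(k-1)^2(k-r)^2}{k(k+l)(k+1)}
=k-\lambda+\frac{q_1}k+\frac{\beta_2}{k+l}+\frac{\beta_3}{k+1} ,
\]
where $\lambda$ is a constant and
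\[
q_1=\frac{r^2}l ,\qquad \beta_2=-\frac{(1+l)^2(r+l)^2}{l(1-l)} ,\qquad
\beta_3=\frac{4(1+r)^2}{1-l} .
\]
As $l\to0$, the ratio $(|\beta_2|+\beta_3)/q_1$ tends to $1$. Since $4\rho>1$, we can fix $l$ so
that this ratio is less than $4\rho$.

Let $\mathcal G(r,\eta)$ be the game with $A^i=0$, $R^i=2$, $\overline{X_i}=0$, the above $q_1$, and
\[
c_{1j}=\frac{\beta_j}{4\rho}\ \ (j=2,3),\qquad q_2=l^2,\qquad q_3=1+5\eta,\qquad
c_{31}=-\frac{8\eta}\rho ,\qquad c_{21}=c_{23}=c_{32}=0 .
\]
It is regular for small $\eta\ge0$. The entries $Q^i_{jk}$ with $j,k\ne i$ do not affect the
equilibria, and we choose them so that $Q^i>0$. Player~1 follows the slow player~2 and avoids
player~3, while player~3 weakly follows player~1.

In $\mathcal G(r,0)$ the rates $l$ and $1$ are optimal for players~2 and~3, whatever the others do.
Against them $\Gamma_1=\lambda+\Psi$, which is minimal at $1$ and at $r$. Let $r>3$, and take $f,b$
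from Lemma~\ref{lem:ode}{\it (i)}. The density $m$ is even and has Gaussian tail bounds, so $b$ is
admissible with mean zero. Also $f\in H^1(m)$, $Lf=-f$ and $L(x-f)=-r(x-f)$. So the rate
distribution of $b$ is supported in $\{1,r\}$. By Proposition~\ref{prop:mix}, $b$ is a best reply
for player~1. This proves {\it (ii)}.

\step2 Let $r=3$. We claim that the following holds for all small $\eta>0$. If the coefficients
$q_i,c_{ij}$ of a game are within $\eta^3$ of those of $\mathcal G(3,\eta)$, then no admissible
profile satisfies
\begin{equation}\label{eq:apx}
I_i\le\inf_k\Gamma_i(k)+\eta^3 ,\qquad i=1,2,3 .
\end{equation}
By~\eqref{eq:split} and Proposition~\ref{prop:mix}, the claim gives {\it (i)} in a neighbourhood of
$\mathcal G(3,\eta)$, with $\ve=\eta^3/2$.

Suppose that such games and profiles exist along a sequence $\eta\to0$. The numbers $\Gamma_i(1)$
are bounded, so
\[
q_iV_i\le C+2\sum_{j\ne i}|c_{ij}|\sqrt{V_iV_j} .
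\]
Since $c_{2j},c_{3j}\to0$, all the $V_i$ are bounded, and so are the $\Delta_i$. We may therefore
replace the coefficients by those of $\mathcal G(3,\eta)$. Then~\eqref{eq:apx} gives
$I_i\le\Gamma_i(k)+O(\eta^3)$, locally uniformly in $k>0$.

Now $\Gamma_2(k)=2l+(k-l)^2/k$. Hence $\mathcal E_l(\pi_2)=O(\eta^3)$ and $\Delta_2=O(\eta^3)$.
Also, uniformly in $k>0$,
\begin{equation}\label{eq:p2}
\Big|\int\frac{\pi_2(dy)}{k+y}-\frac1{k+l}\Big|
\le\frac1l\sqrt{V_2\,\mathcal E_l(\pi_2)}=O(\eta^{3/2}) .
\end{equation}

\step3 We compute the reaction of player~3. Put $\mathcal E=\mathcal E_1(\pi_3)$ and
$z=\int(k-1)\,\pi_3(dk)$. The Cauchy--Schwarz inequality gives $z^2\le\mathcal E(1+z)$, so
$|z|\le\sqrt{\mathcal E}+\mathcal E$. For every $a\ge0$,
\begin{equation}\label{eq:p3}
\int\frac{\pi_3(dk)}{k+a}-\frac1{1+a}+\frac z{(1+a)^2}
=\int\frac{(k-1)^2\,\pi_3(dk)}{(k+a)(1+a)^2}\in[0,\mathcal E] .
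\end{equation}
We have $\Gamma_3(k)=2+(k-1)^2/k+\eta\phi(k)$, where
\[
\phi(k)=\frac5k-32\int\frac{\pi_1(dy)}{k+y} ,\qquad
\omega:=\phi'(1)=-5+32\int\frac{\pi_1(dy)}{(1+y)^2} .
\]
The rate $1-\eta\omega/2$ gives the value $2+\eta\phi(1)-\eta^2\omega^2/4+O(\eta^3)$. Compare this
with $I_3$, using~\eqref{eq:mix}, \eqref{eq:p3} and $\Delta_3\le\mathcal E$. We get
\[
\mathcal E+\eta\omega z+\eta^2\omega^2/4\le C\eta\,\mathcal E+C\eta\sqrt{\Delta_1\mathcal E}+C\eta^3 .
\]
It follows that $\mathcal E=O(\eta^2)$ and $z=O(\eta)$. Then $\mathcal E\ge z^2-O(\eta^3)$, and so
\begin{equation}\label{eq:z}
(z+\eta\omega/2)^2\le C\eta^2\sqrt{\Delta_1}+C\eta^3 .
\end{equation}

\step4 By~\eqref{eq:mix}, \eqref{eq:p2} and~\eqref{eq:p3}, uniformly in $k>0$,
\[
\Gamma_1(k)=\lambda+\Psi(k)-\frac{\beta_3\,z}{(1+k)^2}+O(\eta^{3/2}) ,\qquad
I_1=\int\Gamma_1\,d\pi_1+O\big(\eta\sqrt{\Delta_1}\big) .
\]
Comparison with the rate $1$ shows that $\int\Psi\,d\pi_1=O(\eta)$. This implies~\eqref{eq:near}.
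By Proposition~\ref{prop:rigid}, along a subsequence $\mathcal E_\kappa(\pi_1)\to0$ with
$\kappa\in\{1,3\}$. In particular $\pi_1\to\delta_\kappa$ weakly and $\Delta_1\to0$.

By~\eqref{eq:z}, $z=-\eta\omega/2+o(\eta)$. Moreover $\omega\to3$ if $\kappa=1$, and $\omega\to-3$
if $\kappa=3$. Let $\kappa'$ be the other element of $\{1,3\}$. Since $\Psi\ge0=\Psi(\kappa')$, in
both cases
\[
I_1-\Gamma_1(\kappa')\ge\frac{\beta_3\,\eta\,\omega}2
\Big(\frac1{(1+\kappa)^2}-\frac1{(1+\kappa')^2}\Big)+o(\eta)=\frac9{32}\,\beta_3\,\eta+o(\eta) .
\]
This contradicts $I_1\le\Gamma_1(\kappa')+O(\eta^3)$.\fine

\begin{rem}\rm
Both examples have versions with large populations. Replace each player by $n$ copies. Let a copy
of $i$ interact with each copy of $j\ne i$ through the coefficient $c_{ij}/n$, and not with the
other copies of $i$. If copies use the same feedback, then $I_i$ and $\Gamma_i$ do not depend on
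$n$. So the non-Gaussian equilibrium persists for all $n$. In the games of part {\it (i)}, there is
no $\ve$-Nash equilibrium in which copies use the same feedback, with $\ve$ independent of $n$.
\end{rem}

\section{Higher dimension}\label{sec:high}

\begin{thm}\label{thm:high}
For each $d\ge2$ there is a number $N$ with the following property. For all $\rho,\delta\in(0,1)$
there is a regular $N$-player game with no Nash equilibrium in affine feedbacks, and with
\[
A^i=0,\quad R^i=2\Id_d,\quad Q^i>0,\quad Q^i_{ii}\ge\Id_d,\quad
\sum_{j\ne i}\|Q^i_{ij}\|<\delta,\quad \sigma=\mathrm{diag}(1,\dots,1,s) .
\]
The number $s>0$ depends on $d,\rho,\delta$.
\end{thm}

We use a classical consequence of Cauchy's determinant formula. Let $z,p_1,\dots,p_d$ have positive
real parts, and let $\mathcal V$ be the space of solutions of $\prod_k(\partial_t+p_k)f=0$. Then in
$L^2(0,\infty)$
\begin{equation}\label{eq:dist}
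\mathrm{dist}\big(\sqrt{2\,\re z}\;e^{-zt},\mathcal V\big)
=\prod_{k=1}^d\Big|\frac{z-p_k}{z+\bar p_k}\Big| .
\end{equation}

\n{\it Proof.} Step~1 reduces the problem of player~1 to tracking a narrow-band signal. Step~2 shows
that affine feedbacks track it badly. Steps~3 and~4 build a better nonlinear feedback, modelled on
a phase-locked loop.

\step1 Let $\gamma\in(0,1)$ be small, depending only on $d$, and put
$e(t)=\sqrt{2\gamma}\,e^{(\ii-\gamma)t}$. The functions $e^{-jt}$, $j\ge2$, span a dense subspace of
$L^2(0,\infty)$. So we can fix $N$ and a real function
\[
\tau(t)=\sum_{j=2}^N\tau_je^{-jt}\qquad\text{with}\qquad\|\tau-\re e\|\le\sqrt\gamma .
\]
Let $c_j=\eta(1+j)\tau_j/\rho$, where $\eta\in(0,1/40]$ is so small that $\sum|c_j|<\delta$. Define
\[
F^1=\sum_k|X^k|^2+2X^1_1\sum_{j\ge2}c_jX^j_1 ,\qquad
F^j=j^2|X^j|^2+\sum_{k\ne j}|X^k|^2\quad(j\ge2) ,
\]
where subscripts denote coordinates. This game is regular and has the stated form.

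All the feedbacks used below have linear growth and give processes with bounded fourth moments. So
the costs are stationary expectations, and we work with stationary versions indexed by $t\in\R$.
For $j\ge2$, It\^o's formula shows that $J^j-\E|\alpha^j-jX^j|^2$ does not depend on $\alpha^j$.
Hence $\alpha^j(x)=jx$ in any affine equilibrium. We fix these feedbacks and show that no affine
feedback is a best reply for player~1.

Write $X^1=(Y,Z)\in\R^{d-1}\times\R$, $W^1=(W,W')$ and $\alpha^1=(Y+a,\beta)$. Put
$\mathcal I(\phi)=\int_{-\infty}^0\phi(-u)\,dW_1(u)$. At time $0$, stationarity gives
\[
\E|Y+a|^2+\E|Y|^2=d-1+\E|a|^2 ,\qquad (1+j)\,\E[Y_1X^j_1]=\rho-\E[a_1X^j_1] .
\]
Since $W^j-\rho W^1$ is independent of $X^1$, we also have
$\E[a_1X^j_1]=\rho\,\E[a_1\mathcal I(e^{-jt})]$. Therefore
\begin{equation}\label{eq:track}
J^1=J_0+\E|a|^2-2\eta\,\E[a_1\mathcal I(\tau)]+\E[Z^2+\beta^2] ,
\end{equation}
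where $J_0$ does not depend on $\alpha^1$.

\step2 We claim that for every $s>0$ and every admissible affine feedback $\alpha^1(x)=Kx+c$,
\begin{equation}\label{eq:aff}
J^1\ge J_0-16\,d\,\gamma\,\eta^2 .
\end{equation}
The eigenvalues $p_1,\dots,p_d$ of $K$ have positive real parts. Let $H(t)$ and $G(t)$ be the upper
left $(d-1)\times(d-1)$ blocks of $e^{-Kt}$ and $(K-\Id)e^{-Kt}$. Then $G$ is the kernel of $a$ with
respect to $W$. So, with $L^2$ norms taken entrywise,
\[
J^1-J_0\ge\|G\|^2-2\eta\langle G_{11},\tau\rangle .
\]

Suppose first that $|\im p_k|\le\re p_k$ for all $k$. With $z=\gamma-\ii$ we have
$|z+\bar p_k|^2\ge(2-\sqrt2)|p_k|$. By~\eqref{eq:dist}, the squared norm of the projection of $e$ on
$\mathcal V$ is
\[
1-\prod_k\Big(1-\frac{4\gamma\,\re p_k}{|z+\bar p_k|^2}\Big)\le7d\gamma .
\]
Since $G_{11}$ is real and lies in $\mathcal V$, we get
$|\langle G_{11},\tau\rangle|\le4\sqrt{d\gamma}\,\|G\|$. This gives~\eqref{eq:aff}.

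Otherwise $K$ has eigenvalues $p,\bar p$ with $|\im p|>\re p$. Put
\[
\Pi(z)=\frac{(z-p)(z-\bar p)}{(z+p)(z+\bar p)} ,\qquad\text{so that}\qquad
\Pi(1)\ge\frac{2-\sqrt2}{2+\sqrt2} .
\]
Let $\phi$ have Laplace transform $\Pi(z)/(z+1)$. By Plancherel's theorem $\|\phi\|^2=1/2$. The
matrix $\int_0^\infty\phi(t)e^{-Kt}dt=\Pi(K)(K+\Id)^{-1}$ has rank at most $d-2$. So its block
$\int\phi H\,dt$ is singular, whereas $\int\phi\,e^{-t}dt=\Pi(1)/2$. It follows that
\[
\Pi(1)/2\le\|\phi\|\,\|H-e^{-t}\Id\| .
\]
From $H'+H=-G$ and $H(0)=\Id$ we get $\|H-e^{-t}\Id\|\le\|G\|$. Hence
$\|G\|\ge\Pi(1)/\sqrt2>1/10$. Since $\|\tau\|\le2$ and $\eta\le1/40$, in this case $J^1\ge J_0$.

\step3 Let $g(\theta)=\sqrt\gamma\,(2+\cos\theta)$, and let $\varphi$ solve $\varphi'=g(\varphi)$ on
$\R$. The function $b_0=(1-\varphi'')/\varphi'$ is smooth and bounded. For $M>1$, let
$\chi:\R\to[0,1]$ be smooth, equal to $0$ on $[-M,M]$ and to $1$ outside $[-M-1,M+1]$. Put
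$S=Y_1+Z/s$ and $\Theta=\varphi(S)$. We use the feedback
\[
a=\Big(\frac\eta{16}\sin\Theta,0,\dots,0\Big),\qquad
\beta=-s\big(Y_1+a_1+b_0(S)-\chi(Y_1)S\big) .
\]
Then
\[
dY=-(Y+a)\,dt+dW,\qquad dS=\big(b_0(S)-\chi(Y_1)S\big)dt+dW_1+dW' .
\]

We check admissibility. Since $|a|\le1$, the process $Y$ stays within distance $1$ of an
Ornstein--Uhlenbeck process. Consider the event that $\int_t^ue^{-(u-v)}dW_1(v)$ has the sign of
$Y_1(t)$ and modulus at least $M+2$ for all $u\in[t+\frac12,t+1]$. Its conditional probability given
the past is bounded below, and on it $\chi(Y_1)=1$ throughout that interval. By variation of
constants,
\[
|S_{t+1}|\le e^{-\int_t^{t+1}\chi(Y_1)}\,|S_t|+\sup|b_0|
+2\sup_{u\le1}\big|(W_1+W')(t+u)-(W_1+W')(t)\big| .
\]
Hence $\|S_{t+1}\|_{L^4}\le\vartheta\|S_t\|_{L^4}+C$ with $\vartheta<1$. So the fourth moments are
bounded, and the feedback is admissible. The law of $(Y,S)$ does not depend on $s$. Therefore
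$\E[Z^2+\beta^2]=O(s^2)$ as $s\to0$.

\step4 Where $|Y_1|<M$, the choice of $b_0$ gives $d\Theta=dt+g(\Theta)(dW_1+dW')$. Let
$\mathcal T$ be the stationary solution of
\[
d\mathcal T=(\ii-\gamma)\mathcal T\,dt+\sqrt{2\gamma}\,dW_1 .
\]
Then $\mathcal T_0=\mathcal I(e)$ and $\E|\mathcal T|^2=1$. Put $y_n=\E[e^{-\ii n\Theta}\mathcal T]$.

Let $\zeta$ be a cutoff function supported in $(-M,M)$ and equal to $1$ on $[-M+1,M-1]$, with $C^2$
norm bounded independently of $M$. Apply It\^o's formula to $\zeta(Y_1)e^{-\ii n\Theta}$ and to
$\zeta(Y_1)e^{-\ii n\Theta}\mathcal T$, for $|n|\le3$, and take expectations. The errors due to the
cutoff are bounded by an absolute constant times
\[
\E\big[(1+|Y_1|)(1+|\mathcal T|)\,;\ |Y_1|\ge M-1\big] .
\]
Since $Y_1$ is within distance $1$ of an $\mathcal N(0,\frac12)$ variable, this is at most
$\gamma^2$ for a suitable $M=M(\gamma)$. Thus, with absolute constants,
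$\E e^{-\ii n\Theta}=O(\gamma)$ for $n\ne0$, and
\[
\ii(1-n)\,y_n=\E\big[(\gamma+n^2g(\Theta)^2)\,e^{-\ii n\Theta}\mathcal T\big]
+\ii n\sqrt{2\gamma}\;\E\big[g(\Theta)e^{-\ii n\Theta}\big]+O(\gamma^2) .
\]
For $n\ne1$ this gives $y_n=O(\gamma)$. For $n=1$ we divide by $\gamma$ and use
$1+(2+\cos\theta)^2=\frac{11}2+4\cos\theta+\frac12\cos2\theta$. We find
$\frac{11}2\,y_1=-\ii/\sqrt2+O(\gamma)$. Consequently
\[
\E[\sin\Theta\;\mathcal I(\tau)]=\re\frac{y_{-1}-y_1}{2\ii}+O(\sqrt\gamma)
=\frac{\sqrt2}{22}+O(\sqrt\gamma) .
\]
Note that $\sqrt2/22>1/16$. We choose $\gamma$ so that the last expression is at least $1/16$ and
$16d\gamma<1/256$. This choice depends only on $d$. By~\eqref{eq:track}, our feedback gives
\[
J^1\le J_0-\eta^2/256+O(s^2) .
\]
For small $s$ this is below the bound~\eqref{eq:aff}. So no affine feedback is a best reply.\fine

\begin{rem}\rm
The game in Theorem~\ref{thm:high} depends on $\rho$. The theorem excludes a positive threshold
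valid for all regular games. It does not decide whether a fixed game in dimension $d\ge2$ keeps an
affine equilibrium for all sufficiently small $\rho$.
\end{rem}

\end{document}
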